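# One Wrong Neuron: Universal Computation in a Neural Algorithm for Sparse Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora, Ge, Ma and Moitra gave an online, local and Hebbian rule that learns an incoherent dictionary when every neuron starts near its atom. We ask what the rule does when all neurons but one start exactly right. The answer has a sharp threshold at coherence $1/4k^2$, where $k$ is the sparsity. Below it, the last neuron either falls silent or learns the missing atom after few spikes. Just above it, that neuron can simulate an arbitrary polynomial-space computation and learn its atom if and only if the computation accepts. It is therefore PSPACE-hard to predict whether the rule will learn the dictionary. This holds for independent samples with uniformly random supports and signs, a nearly orthonormal dictionary, and all sufficiently small learning rates.

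## 1 Introduction

*Sparse coding* is the problem of finding a dictionary $A$ such that each data vector is a combination of a few of its columns, called *atoms*. Olshausen and Field (1996) proposed it as a model of early vision, together with a network that stores an estimate $\hat A$ in its synapses. Arora, Ge, Ma and Moitra (2015), henceforth AGMM, proved guarantees for the following variant, which processes batches of $q$ samples:

$$\hat x^{(i)}=\mathrm{threshold}(\hat A^Tb^{(i)}),\qquad \hat A\leftarrow \hat A+\eta\sum_{i=1}^q\big(b^{(i)}-\hat A\hat x^{(i)}\big)\,\mathrm{sgn}(\hat x^{(i)})^T .$$

We call this *the neural rule*. Their theorem needs every column of $\hat A$ to start close to its atom. Here we consider the smallest departure from that assumption.

> Suppose that every neuron but one has already learned its atom. Does the last neuron learn the last atom?

A network is in this position when a cell is replaced, or when a spare cell meets a new feature. The question looks easy, since the other neurons subtract their atoms from each sample and seem to leave only the missing one. But thresholding subtracts imperfectly, and the error depends on the inner products between atoms. We show that this error can keep the last neuron firing indefinitely, and that the inner products can serve as a program for it.

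**Hard problems vs. hard dynamics.** Moitra's talk on the rule closes by asking whether computational intractability really obstructs a theory of neural computation. AGMM avoid the NP-hardness of sparse coding by assuming a generative model. We find a second kind of intractability that survives this assumption. Our dictionaries are easy to learn, yet unless P = PSPACE no efficient criterion describes the starting points from which the rule learns them.

### 1.1 Recent Work

Provable algorithms for sparse coding include those of Spielman et al. (2012), Arora et al. (2014), Agarwal et al. (2014) and Barak et al. (2015). After AGMM, Chatterji and Bartlett (2017) and Rambhatla et al. (2019) gave exact local convergence guarantees for related iterations. Ruetz and Schnass (2023) found much larger regions of convergence, in which each column must still point to its own atom. Pali and Schnass (2023) studied spurious fixed points of a thresholding algorithm. Christie et al. (2026) analyze a different single-atom iteration from a random start. We know of no earlier hardness result for predicting a dictionary learning rule in its generative model.

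Predicting an algorithm is known to be PSPACE-hard for the simplex method (Fearnley and Savani, 2015) and for $k$-means (Roughgarden and Wang, 2016). The closest result to ours is that of Chatziafratis, Roughgarden and Wang (2019) on online gradient descent, where the reduction chooses the examples and their order. Abbe and Sandon (2020) emulate polynomial-time learners by stochastic gradient descent, in a network designed for the purpose. Our reduction controls neither the architecture nor the sparse codes nor their order.

We borrow the logic of switching networks from Glass and Kauffman (1973). Clocked simulation in continuous networks is also well established; see Šíma and Orponen (2003). The scale $1/k^2$ appears in Arora et al. (2014, Lemma 2.3) as the coherence below which samples with disjoint supports always have small inner product.

### 1.2 Model, Notation and Results

**Our Model.** The dictionary has unit columns $A_0,\dots,A_{m-1}\in\mathbb R^n$. Samples $b=Ax$ are independent. The support $S$ of $x$ is a uniformly random $k$-set, and the non-zero entries are independent uniform signs. As in AGMM, thresholding zeros the entries of magnitude below $1/2$, and columns are not renormalized. The *coherence* is $\gamma=\max_{i\ne j}|\langle A_i,A_j\rangle|$, which is $\mu/\sqrt n$ in their notation.

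Let $C$ be a sufficiently large absolute constant. We assume throughout that
$$k\ge12,\qquad m\ge k^C,\qquad \|A\|\le2,\qquad \gamma\le 1/k^2,\qquad \eta q\le m^{-C}.$$

Write $u=\hat A_0$ and $U_j=\langle u,A_j\rangle$. We assume that initially $\|u\|\le 3$, and that
$$\|\hat A_j-A_j\|\le 1/m\quad\text{and}\quad |U_j|\le 1/4\qquad\text{for all } j\neq0 .$$
The second condition says that the wrong neuron does not duplicate a right one.

A *spike* is a sample with $\hat x_0\ne0$. The vector $u$ changes only at spikes. The dictionary is *learned* if every $\hat A_j$ is within $m^{-1/2}$ of $\pm A_j$. A statement holds *with high probability* if, for every $T$, it holds over the first $T$ samples with probability at least $1-T^2\exp(-\eta^{-1/2})$.

**Main Theorems.** In Section 3 we show that nothing complicated happens at low coherence.

**Theorem 1.** *If $\gamma\le \frac1{4k(k+1)}$, then with high probability the dictionary is learned at all times after the first $O(\eta^{-1}\log m)$ spikes.*

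If a spike is possible at all, it has probability at least $(2m)^{-k}$. So for constant $k$, after $\mathrm{poly}(m)/\eta$ samples the neuron has either learned its atom or stopped firing for good.

For a Boolean circuit $F:\{0,1\}^d\to\{0,1\}^d$ of size $|F|\geq d$, let $\tau(F)$ be the least $i\ge1$ such that the first bit of $F^i(0)$ is $1$. Set $\tau(F)=\infty$ if there is no such $i$. Deciding whether $\tau(F)<\infty$ is a standard PSPACE-complete problem, and a finite $\tau(F)$ is at most $2^d$. In Sections 4 and 5 we prove:

**Theorem 2.** *Given $k\ge12$, a circuit $F$ and $n\ge(k|F|)^C$, one can compute in time $\mathrm{poly}(n)$ a unit vector $u^0$ and an $n\times n$ dictionary with*
$$\gamma\le\frac1{4(k-6)^2},\qquad \|A-I\|\le \frac1k,$$
*with the following property. From any start column-wise within $1/n$ of $(u^0,A_1,\dots,A_{n-1})$, with high probability:*

*(a) $|\langle u,A_0\rangle|\le 1/100$ during the first $\tau(F)/\eta$ spikes, and hence always if $\tau(F)=\infty$;*

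*(b) if $\tau(F)<\infty$, the dictionary is learned at all times after $n\tau(F)/\eta$ spikes;*

*(c) each sample is a spike with conditional probability at least $(2n)^{-k}$.*

Both coherence bounds are $(1+O(1/k))/4k^2$, so the threshold is sharp, including its constant.

**Corollary 3.** *Fix $k\ge 12$, or let $k=\lceil\log^c n\rceil$ for a constant $c\ge1$. Given $A$, the initial weights, $\eta$ and a number $T$ in binary, it is PSPACE-hard to distinguish whether the dictionary is learned after $T$ samples with probability at least $2/3$ or at most $1/3$. This holds even if only one initial column is wrong.*

**Proof:** Apply Theorem 2 with $q=1$, $\eta=n^{-C}$ and $T=2^{d+1}n(2n)^k/\eta$. By (c) and a Chernoff bound, at least $2^dn/\eta$ spikes occur. The total failure probability is $o(1)$. ∎

For $k=\lceil\log^c n\rceil$ with $c>1$, these instances satisfy AGMM's sparsity condition $k\ll\sqrt n/(\mu\log n)$. The only hypothesis of their theorem that fails is the warm start of one column. Taking $F$ to be a counter also gives an unconditional consequence: there are open sets of starting points from which the rule learns the dictionary, but only after $2^{n^{\Omega(1)}}$ spikes.

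## 2 The Residual, and an Overview

Let $E=A^TA-I$. If the other neurons were exact, they would leave the residual
$$r(x)=Ax-\sum_{j\in S\setminus\{0\}}\langle A_j,Ax\rangle A_j=x_0A_0-\sum_{j\in S\setminus\{0\}}(Ex)_jA_j .\tag{1}$$
We have $|(Ex)_j|\le(k-1)\gamma$ for $j\in S$, and $\|A_S\|^2\le1+k\gamma$. Therefore
$$|\langle r,A_j\rangle|\le k\gamma(1+k\gamma)\ \ (j\ne0),\qquad |\langle r,A_0\rangle-x_0|\le k^2\gamma^2,\qquad \|r\|\le1.4 .\tag{2}$$

We use two conventions. We add the terms of a batch one at a time, each computed from the weights at the start of the batch. Also, the update is even in $x$, so we orient every spike so that the input $y$ computed by neuron $0$ is positive. Set $\zeta=m^{-2/3}$ and $\rho=(k-1)/(m-1)$.

**Lemma 4 (Decoding Lemma).** *With high probability, at all times $\|u\|\le3$, and $\|\hat A_j-A_j\|\le m^{-3/4}$ and $|U_j|\le 1/4$ for $j\ne0$. Moreover $y=\langle u,Ax\rangle+O(\zeta)$ for every $x$, and at a spike*
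$$u\leftarrow(1-\eta y)\,u+\eta\big(r(x)+O(\zeta)\big),\qquad y\ge 1/2 .\tag{3}$$

**Proof:** Suppose the bounds have held so far. For $j\ne0$ and every sample, $|\langle \hat A_j,b\rangle-x_j|\le k\gamma+2\sqrt k\,m^{-3/4}<1/2$. So these neurons recover the support and signs, and leave the residual $r(x)+O(\zeta)$. A column moves by $O(\eta\sqrt k)$ per sample, so its movement within a batch is negligible. This gives (3). By (2) and (3), the bounds on $\|u\|$ and $|U_j|$ are preserved.

Fix $j\ne 0$ and let $D=\hat A_j-A_j$. Conditioned on $j\in S$, the expected increment of $\hat A_j$ is $\eta$ times
$$A_j-\hat A_j\langle\hat A_j,A_j\rangle-\rho\sum_{i\ne0,j}\hat A_i\langle \hat A_i,A_j\rangle-u\,\mathbf E[x_j\hat x_0\mid j\in S],$$
evaluated at the start of the batch. The first two terms equal $-D-(A_j+D)\langle D,A_j\rangle$. The third is $O(\rho)$, because the columns $\hat A_i$ with $i\ne0$ form a matrix of norm at most $3$.

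For the last term, write $\langle u,b\rangle=x_jU_j+y'$. A spike requires $|y'|\ge1/4$, so $|\hat x_0|\le 8y'^2$. Also $\mathbf E[y'^2\mid j\in S]\le\rho\|A^Tu\|^2=O(\rho)$.

Hence $\|D\|^2$ has drift at most $-\eta m^{-3/2}/8$ whenever $\|D\|\ge m^{-3/4}/2$. The standard drift bound in Appendix A (Lemma 10) completes the proof. ∎

**An overview.** Equation (3) says that $u$ is roughly twice a running average of the residuals of its own spikes. By (2), each $|U_j|$ with $j\neq 0$ eventually drops to about $2k\gamma$ or less. So $k$ known atoms can reach the threshold $1/2$ only if $2k^2\gamma$ is about $1/2$ or more. This explains the constant in both theorems.

Above that coherence, we choose $k-5$ atoms with equal negative inner products, the *hub*. Their residual holds the neuron just below threshold on samples containing the whole hub. The remaining five atoms of such a sample then decide whether it is a spike.

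By (1), an atom that is orthogonal to the rest of a sample can help cause a spike while contributing nothing to the residual. Its weight thus influences other weights with no influence in return, although $E$ is symmetric. We build logic gates from these one-way interactions. When the computation accepts, a sample containing $A_0$ causes a spike for the first time. Its residual is large, and it pulls $u$ to $A_0$.

## 3 Below the Threshold

The following lemma finishes the proofs of both theorems.

**Lemma 5 (Capture Lemma).** *With high probability the following holds. If from some time on every $k$-set $S\not\ni0$ satisfies $\sum_{j\in S}|U_j|\le \frac12-m^{-1/2}$, then the dictionary is learned at all times after $O(\eta^{-1}\log m)$ further spikes.*

**Proof:** Every spike now has $x_0U_0>0$ and $y\le|U_0|+1/2$. By (2) and (3), it increases $|U_0|$ by at least $\eta/10$ when $|U_0|\le0.7$. So the sign of $U_0$ is fixed, say positive, and after $O(1/\eta)$ spikes we have $U_0\ge0.69$ permanently.

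By Chebyshev's inequality, a sample with $x_0=1$ is then a spike with probability $1-O(\rho)$, and all spikes are of this form. We have $\mathbf E[r\mid x_0=1]=A_0+O(\rho)$ and $\mathbf E[\langle u,Ax\rangle\mid x_0=1]=U_0$. With $D=u-A_0$, the expected increment of $u$ at a spike is therefore $\eta$ times
$$A_0-U_0u+O(\zeta)=-A_0\langle D,A_0\rangle-U_0D+O(\zeta).$$
Thus $\|D\|^2$ has drift at most $-\eta\|D\|^2$ whenever $\|D\|\ge m^{-1/2}/4$. By Lemma 10, an upper bound on $\|D\|^2$ halves every $O(1/\eta)$ spikes until it is below $1/m$, and it stays there. The other columns are covered by Lemma 4. ∎

**Proof of Theorem 1:** For $j\ne0$, each spike gives
$$|U_j|\leftarrow\text{at most }\ (1-\eta/2)|U_j|+\eta\big(k\gamma(1+k\gamma)+O(\zeta)\big).$$
After $O(\eta^{-1}\log m)$ spikes, and from then on,
$$k|U_j|\le2k^2\gamma(1+k\gamma)+O(k\zeta)\le\frac12-\frac{3}{8(k+1)}+O(k\zeta).$$
Now apply Lemma 5. ∎

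## 4 A Dictionary that Computes

### 4.1 Switching Networks

A *switching network* has $N$ units with states $s_j\in[-1,1]$. Unit $j$ has a *margin* $\ell_j(s)$, which is either $\pm s_i$ or $\pm s_i\pm s_{i'}+c_j$ with $c_j=\pm1$. Here $i,i',j$ are distinct, and we put $c_j=0$ in the first case. A *run* with step $\lambda\le10^{-3}$ is any sequence of simultaneous updates
$$s_j\leftarrow(1-\lambda)s_j+\lambda\sigma_j,\qquad\sigma_j\in\{\pm1\},\tag{4}$$
in which the *drive* $\sigma_j$ equals $\mathrm{sgn}\,\ell_j(s)$ whenever $|\ell_j(s)|\ge0.01$. Otherwise the drive is arbitrary. Each update takes time $\lambda$.

**Lemma 6 (Auxiliary Lemma).** *From $F$ one can construct in polynomial time a network, an initial state, and a unit* out *that appears in no margin, with the following properties. In every run, $s_{\rm out}\le-0.9$ until time $\tau(F)$. If $\tau(F)<\infty$, then $s_{\rm out}\ge0.9$ throughout an interval of length $1$ that ends by time $2N\tau(F)$.*

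The proof uses a clock and two registers, and is in Appendix B.

### 4.2 The Construction

For each unit $j$ we create two *rails* $j^+,j^-$ and an *adapter* $j^\circ$. We add one *filler*, three *anchors*, and $W$ *ballast* atoms. All of these are called *machine atoms*. The dictionary also contains atom $0$ and a hub $\mathcal H$ of $t=k-5$ atoms. The remaining atoms are *inert*.

Unit $j$ is represented by a five-element set $T_j$. It contains $j^+$, $j^-$ and $j^\circ$. It also contains the rail $i^\pm$ for each term $\pm s_i$ of $\ell_j$, and the filler if there is only one such term.

**Levels.** Let $Q=(3N+5)^5+1$.

**Claim 7.** *One can compute integers $v(a)$ for the machine atoms, with $|v(a)|\le1100Q$, such that:*

1. *$v$ sums to $c_j$ on $T_j$, and its sum on any other five-set has magnitude at least $95$;*
2. *the ballast atoms share a level $v_{\rm bal}>0$, and every five-set containing all three anchors has positive sum;*
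3. *the levels of the anchors and of $\mathrm{out}^+$ exceed all other levels by at least $99$.*

**Proof:** Give each non-adapter a variable, with one variable shared by all the ballast. Give $j^\circ$ the negative of the sum of the other four variables in $T_j$. The sum over a five-set with $\alpha$ adapters is a linear form whose coefficients total $5-5\alpha$. So it vanishes identically only if $\alpha=1$, and then only if the set is some $T_j$.

There are fewer than $Q$ forms. Assign integers to the variables in turn, avoiding the one value at which each non-zero form would vanish when its last variable is set. We may choose the anchors from $(10Q,11Q]$, the rail $\mathrm{out}^+$ from $(Q,2Q]$, and the rest from $[1,Q]$. The adapters then lie in $[-5Q,0)$. Finally multiply everything by $100$, and add $c_j$ to the level of $j^\circ$. ∎

Let $v(0)$ be minus the sum of the four largest levels. Let $K=10^6Q$, so that $|v(a)|+2\le K/100$ for all machine atoms and for $a=0$. Take $W$ to be a large constant multiple of $NK$.

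**Couplings.** Call a five-set of machine atoms *positive* if it is not one of the $T_j$ and has positive sum. Let $Z_0\ge\binom W5$ be the number of positive sets. For $a\ne a'$, let $Z_{aa'}$ be the number of positive sets containing both, plus half the number of sets $T_j$ containing both. By Claim 7, $Z_{aa'}\ge1$ if $a'$ is an anchor.

We choose a symmetric matrix $J$ on the machine atoms, with zero diagonal, such that
$$J_{j^\circ j^+}=2,\qquad J_{j^\circ j^-}=-2,\qquad \sum_{a'}J_{aa'}Z_{aa'}=K+v(a)\ \text{ for every }a .\tag{5}$$
For a non-anchor $a$, solve its equation using its coupling to the first anchor. The anchors' equations then prescribe the pairwise sums of the three products $J_{aa'}Z_{aa'}$ between anchors, which determines those couplings. All other entries of $J$ are zero.

**Scales.** Let $\Pi=\mathrm{poly}(N,k)$ be an upper bound on $k$, $K$, $Z_0$, the number of machine atoms, and the magnitudes of the entries of $J$. Set $\omega=\Pi^{-100}$. Since $C$ is large, $m=n\ge\omega^{-10}$. Define
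$$U_a^*=\omega(K+v(a)),\qquad H^*=\tfrac12-5K\omega,\qquad R=H^*(H^*+5U^*_{\rm bal}),\qquad\beta=U_0^*/H^* .$$
For later use, note that
$$2R(1+\beta)=(H^*+U_0^*)(1+10\omega v_{\rm bal})\le\tfrac12-3.5K\omega .\tag{6}$$
Let $p$ be the smaller root of $tp(1-p)=R$. Since $R<1/4$, we have $p\le\frac1{4(t-1)}-\Omega(t^{-2})$.

**The dictionary.** Let $A=(I+E)^{1/2}$, where the symmetric matrix $E$ has the following non-zero entries:
$$E_{ii'}=-\frac p{t-1}\quad(i\ne i'\in\mathcal H),\qquad E_{0i}=\beta(1-p)\quad(i\in\mathcal H),\qquad E_{aa'}=-\frac{\omega Z_0}2J_{aa'} .$$
The last two kinds are at most $\omega\Pi^2$ in magnitude. The bounds on $\gamma$ and $\|A-I\|$ in Theorem 2 follow.

Let $\bar A=\sum_{i\in\mathcal H}A_i$. The vector $A_0^\perp=A_0-\beta\bar A$ is orthogonal to all other atoms, and $0.99\le\|A_0^\perp\|^2\le1$. We will track
$$H=\sum_{i\in\mathcal H}|U_i|,\qquad w=\langle u,A_0^\perp\rangle .$$
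By (1) and (3), at a spike
$$w\leftarrow(1-\eta y)w+\eta\big(x_0\|A_0^\perp\|^2+O(\zeta)\big).\tag{7}$$
If $x=1$ on the hub, the component of $r$ in the span of the hub is $p(1+\beta x_0)\bar A$. Hence
$$\langle r,A_i\rangle=(1+\beta x_0)R/t\qquad(i\in\mathcal H).\tag{8}$$

**The start.** Put $s(j^\pm)=\pm s_j$, and $s(a)=0$ for all other atoms. Define $\sigma(a)$ from the drives in the same way. Choose $u^0$ so that $w=0$, $U_i=H^*/t$ on the hub, and $U_a=U_a^*+\omega s(a)$ on the machine atoms, where $s$ is the initial state. Give the inert atoms equal weights that make $\|u^0\|=1$. Since $r$ is orthogonal to the inert atoms, (3) keeps their weights below $\omega^4$ in magnitude forever.

For a finite description, replace $u^0$ and the columns of $A$ by rational unit vectors within $n^{-2}$. This preserves the bounds on $\gamma$ and $\|A-I\|$, and changes (3) only in its $O(\zeta)$ terms. We may therefore keep computing with the unrounded atoms. The initial errors of $O(1/n)$ are negligible in every estimate below.

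### 4.3 The Simulation

*Phase 1* lasts until $w$ first reaches $\omega^{2/3}$. Call a spike *ordinary* if $x_0=0$ and *new* if $x_0=1$. We define a trajectory $s$ by performing (4), with $\lambda=\eta/2$, at each ordinary spike. We take $\sigma_j=1$ exactly when the code $\mathbf 1_{\mathcal H\cup T_j}$ would cause a spike at that moment.

**Lemma 8 (Key Lemma).** *With high probability, throughout Phase 1 the trajectory $s$ is a run of the network, every spike is ordinary or new, and*
$$|U_a-U_a^*-\omega s(a)|\le\frac\omega{1000},\qquad|H-H^*|\le\frac{\omega}{250},\qquad |U_i-H/t|\le\omega^2,\qquad w\ge-\omega^{1.1}$$
*for all machine atoms $a$ and hub atoms $i$.*

**Proof:** We use induction over the spikes. Assume that the bounds have held so far.

*Which samples are spikes.* If a hub atom is missing or negative, the input loses about $1/2t$, far more than the other atoms can supply. So $x=1$ on the hub, and five places remain. Four machine atoms supply at most $4.1K\omega$, while the hub falls short of the threshold by about $5K\omega$. Also $U_0>0$. Hence every spike that is not new has $x=\mathbf 1_{\mathcal H\cup T}$ for a five-set $T$ of machine atoms. For such a code,
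$$\Big|\,y-\tfrac12-\omega\sum_{a\in T}\big(v(a)+s(a)\big)\Big|<0.01\,\omega .\tag{9}$$

By Claim 7, a set other than the $T_j$ causes a spike if and only if it is positive. For $T=T_j$ the signals of $j^+$ and $j^-$ cancel, and the sum in (9) is exactly $\ell_j(s)$. Thus $s$ is a run. Given that a sample is an ordinary spike, $T$ is uniform over $Z$ sets, where $Z_0\le Z\le Z_0+N$, and $y=1/2+O(K\omega)$.

*New spikes have little total weight.* Start a variable $\phi$ at zero. Multiply it by $1-\lambda$ at each ordinary spike, and add $\eta$ at each new spike. By (7), a new spike increases $w-\phi/2$. An ordinary spike multiplies $w-\phi/2$ by $1-\lambda$, up to an error of $\lambda\omega^{1.5}$. So $w\ge\phi/2-\omega^{1.1}$. This proves the bound on $w$ and gives
$$\phi\le3\omega^{2/3}.\tag{10}$$

*Machine atoms.* At an ordinary spike, (1) gives
$$\langle r,A_a\rangle=\frac{\omega Z_0}2\,\mathbf 1_{a\in T}\sum_{a'\in T}J_{aa'}+O(\omega^2\Pi^4).$$
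The number of firing sets containing $a$ and $a'$ is $Z_{aa'}+\frac12\sum_{j:\,a,a'\in T_j}\sigma_j$. The only non-zero couplings inside $T_j$ are $J_{j^\circ j^\pm}=\pm2$, and their effects on $j^\circ$ cancel. By (5), the main term above therefore has conditional mean
$$\frac{\omega Z_0}{2Z}\big(K+v(a)+\sigma(a)\big).$$

Let $e_a=U_a-U_a^*-\omega s(a)$. Comparing (3) with (4), an ordinary spike gives
$$e_a\leftarrow(1-\lambda)e_a+\lambda\delta+\xi,\qquad|\delta|\le\frac{2KN}{Z_0}\,\omega+\omega^{1.5}\le\frac{\omega}{2000},$$
where $\xi=O(\eta)$ is a martingale difference. By Lemma 10, the terms $\xi$ contribute at most $\omega^2$ in total. A new spike changes $e_a$ by at most $\eta\omega^{0.9}$, so all new spikes contribute at most $\phi\,\omega^{0.9}$. With (10), this proves the bound on $e_a$.

*The hub.* By (3) and (8), differences between hub weights contract up to errors $O(\eta\zeta)$, so they remain $O(\zeta)$. At an ordinary spike,
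$$H\leftarrow H+\eta\Big(R-H\Big(H+\sum_{a\in T}U_a\Big)+O(k\zeta)\Big).$$
All but an $O(N/W)$ fraction of the firing sets consist entirely of ballast. By the choice of $W$, the conditional mean of $\sum_{a\in T}U_a$ is within $0.0055\,\omega$ of $5U^*_{\rm bal}$. With $e=H-H^*$ we have
$$R-H(H+5U^*_{\rm bal})=-e\,(H+H^*+5U_{\rm bal}^*)=-e\,(1+O(K\omega)).$$
Hence $e\leftarrow(1-\eta)e+\eta\delta+\xi$, with $|\delta|\le0.003\,\omega$ and $\xi$ as before.

A new spike has $y=1/2+O(\omega^{2/3})$, so by (8) it changes $e$ by $O(\eta\omega^{2/3})$. Since $1-\eta\le1-\lambda$, these changes contribute $O(\phi\,\omega^{2/3})=O(\omega^{4/3})$ in total. Lemma 10 now gives $|e|\le\omega/250$. ∎

## 5 Learning the Last Atom

*Phase 2* is everything after Phase 1. The simulation breaks down here. We must show that $u$ neither returns to Phase 1 nor stops firing.

**Lemma 9.** *With high probability, a spike is possible at every moment of Phase 2, and the hypothesis of Lemma 5 holds at all times after the first $O(1/\eta)$ spikes of that phase.*

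**Proof:** *Bounds that always hold.* For a machine atom $a$ and any $x$, we have $|\langle r,A_a\rangle|=O(k\omega\Pi^2)$. So by (3), the machine and inert atoms of any sample contribute at most $\omega^{0.9}$ to its input. Also $|U_0-w|\le\omega^{0.9}$.

We claim that for every code $x$ and every $\varepsilon\in\{\pm1\}^{\mathcal H}$,
$$\sum_{i\in\mathcal H}\varepsilon_i\langle r,A_i\rangle\le
\begin{cases}R(1+\beta)&\text{always},\\ R\,(1-\frac1{2t})&\text{if }x_{\mathcal H}\ne\varepsilon.\end{cases}\tag{11}$$
If $x_{\mathcal H}=\pm\mathbf 1$, this follows from (8). Otherwise let $x_{\mathcal H}$ have $\nu$ non-zero entries, with sum $X$. Then $\sum_{i\in S\cap\mathcal H}|X-x_i|$ equals $|X|(\nu-1)$ if $X\ne0$, and equals $\nu$ if $X=0$. In both cases it is at most $(t-1)(t-2)$. The hub block of $I+E$ has absolute column sums $1+p$. So by (1), the left side of (11) is at most
$$(1+p)\,p\,(t-2)+O(k\beta)\le R(1-1/t)+O(k\beta).$$
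This proves (11).

Now take $\varepsilon$ to be the signs of the hub weights just after a spike. The new value of $H$ is at most
$$(1-\eta y)H+\eta\Big(\sum_{i\in\mathcal H}\varepsilon_i\langle r,A_i\rangle+O(k\zeta)\Big).\tag{12}$$
By (6) and (11), we have $H\le\frac12-3K\omega$ forever. In particular, every ordinary spike contains a machine atom.

*New spikes stay frequent.* Suppose that $w\ge\omega^{2/3}/2$. We count the oriented codes that cause spikes, all of which are equally likely.

* In an ordinary spike, replacing a machine atom by $+A_0$ increases the input. Each new spike arises in this way at most $2\Pi$ times.
* In a spike with $x_0=-1$, flipping that sign increases the input. This map is injective.
* In a spike with $x_0=-1$, replacing atom $0$ by an unused inert atom of either sign also increases the input. There are at least $n$ choices, and each result arises at most $k$ times.

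So a spike is new with probability at least $1/(3\Pi)$, and has $x_0=-1$ with probability at most $k/n$. By (7), $w$ has drift at least $\eta/(4\Pi)$ when $\omega^{2/3}/2\le w\le\omega^{2/3}$. Lemma 10 shows that $w\ge\omega^{2/3}/2$ throughout Phase 2.

*The hub weakens.* Suppose that $H\ge\frac12-\omega^{0.8}$. By (6), (11) and (12), any spike increases $H$ by at most $\eta\omega^{0.8}$. Consider a new spike. If $x_{\mathcal H}\ne\varepsilon$, it decreases $H$ by at least $\eta/(10t)$. If $x_{\mathcal H}=\varepsilon$, then $y\ge H+w-3\omega^{0.9}$, because a single spike moves each hub weight by only $O(\eta\sqrt k)$. In either case $H$ decreases by at least $\eta\omega^{2/3}/5$.

The drift of $H$ is therefore at most
$$\eta\Big(\omega^{0.8}-\frac{\omega^{2/3}}{15\Pi}\Big)\le-\eta\omega^{0.8}.$$
By Lemma 10, after $O(1/\eta)$ spikes we have $H\le\frac12-\omega^{0.8}/2$ permanently. Then every $k$-set avoiding atom $0$ has total absolute weight at most $H+\omega^{0.9}\le\frac12-n^{-1/2}$, as Lemma 5 requires.

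*The neuron stays alive.* We show that $H+w\ge\frac12+\omega^{2/3}/4$ throughout Phase 2. This holds at the start, and one spike changes $H+w$ by $O(\eta k^2)$.

A spike that is not new requires $H\ge\frac12-2\omega^{0.9}$. So it can occur only when $H+w\ge\frac12+\omega^{2/3}/3$. A new spike with $H+w\le0.55$ has $y\le0.56$. By (7) and (11), it changes $H+w$ by at least $\eta(0.98-0.26-0.55\cdot0.56)>0$. So no spike breaks the bound.

The code with $x_0=1$, the signs of the hub weights, and four inert atoms therefore always causes a spike. ∎

**Proof of Theorem 2:** In Phase 1, consider a code with $x_0=1$ and $x=1$ on the hub. If its other four atoms are machine atoms with positive signs, then (9) holds with $0\in T$ and with $y-w$ in place of $y$. The sum in (9) equals $s_{\rm out}$ when these four atoms are the anchors and $\mathrm{out}^+$; call this code the *trigger*. For any other four machine atoms, the sum is at most $-90$ by Claim 7. If one of the four atoms is inert or negative, then $y-w\le\frac12-K\omega/2$.

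Before the first new spike, $w=O(\zeta)$ by (7). So no new spike occurs as long as $s_{\rm out}$ has stayed at most $-0.9$, and until then $|U_0|\le1/100$. By Lemmas 6 and 8, this lasts for at least $\tau(F)/\eta$ spikes. This proves (a).

Now let $\tau(F)<\infty$. If Phase 1 lasts long enough, then within $4N\tau(F)/\eta$ ordinary spikes there is a stretch of at least $1/\eta$ spikes during which $s_{\rm out}\ge0.9$. The trigger fires throughout this stretch, so each spike is new with probability at least $1/(Z+1)$. By (7), $w$ then has drift at least $\eta/(3\Pi)$. By Lemma 10, Phase 1 ends before the stretch does.

By (10) and the definition of $\phi$, the number of new spikes in Phase 1 exceeds the number of ordinary ones by at most $1/\eta$. Lemmas 9 and 5 now show that the dictionary is learned after $O(N\tau(F)+\log n)/\eta$ spikes in total. This proves (b).

Finally, in Phase 1 the hub and five ballast atoms always cause a spike, and in Phase 2 Lemma 9 applies. Each code has probability at least $(2n)^{-k}$, which proves (c). ∎

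## Conclusions

Near the true dictionary, AGMM explain the neural rule as approximate descent on an unknown convex function. That picture can fail completely with a single wrong column. In our rejecting instances, the weights on the clock's rails keep oscillating with an amplitude that does not shrink with the learning rate.

Our dictionary and starting column are worst-case, and the wrong neuron fires rarely. The waiting time between spikes is polynomial in $n$ for constant $k$, and quasi-polynomial for polylogarithmic $k$. Can a wrong neuron oscillate when the dictionary is random? And can several wrong neurons compute together below the coherence threshold, perhaps even when $A=I$?

## Appendix A. Sampling Noise

**Lemma 10.** *Let $a,h,M>0$ with $h\ge2M\eta$.*

1. *Let $z_0,\dots,z_T$ be adapted, with increments at most $M\eta$ in magnitude. Except with probability $T^2\exp(-ah/8M^2\eta)$, the following holds for all $i<l$ and all $z^*$. If the conditional mean increment is at most $-a\eta$ at every step in $[i,l)$ with $z\ge z^*$, then*
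$$z_l\le\max\{z^*,\,z_i-a\eta(l-i)/2\}+h.$$
2. *Let $\xi_i$ be martingale differences with $|\xi_i|\le2M\eta$, and let $\eta/2\le\lambda\le1$. Except with probability $2T\exp(-h^2/16M^2\eta)$, we have $|\sum_{i\le l}(1-\lambda)^{l-i}\xi_i|\le h$ for all $l\le T$.*

**Proof:** For the first part, Azuma's inequality and a union bound show that the centered increments over every window of length $L$ sum to at most $a\eta L/2+h/2$. Apply this to the window that begins just after the last visit below $z^*$, or at $i$ if there is no such visit. The second part is Azuma's inequality, since the squared weights sum to at most $2/\eta$. ∎

We apply the lemma to polynomially many processes. Each is observed at samples of a given type, and we condition on the past and on that type. In every application, $M$, $1/a$ and $1/h$ are bounded by a fixed power of $m$. Since $\eta\le m^{-C}$, the total failure probability is at most $T^2\exp(-\eta^{-1/2})$.

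## Appendix B. Clocks and Registers

Here we prove Lemma 6. Call a unit *true* if $s_j\ge0.9$ and *false* if $s_j\le-0.9$. Under a constant drive, a unit takes the corresponding value within time $4$ and keeps it.

The margin $s_i+s_{i'}-1$ implements AND. Its drive is $+1$ if both inputs are true, and $-1$ if one is false, whatever the state of the other. Similarly $s_i+s_{i'}+1$ implements OR. A single-input margin copies its input, and minus signs implement negation.

Write $F$ using these gates, with depth $\Delta$. Put $D=8\Delta+100$ and $L=10D$. All units start at $-1$.

**The clock.** Take a ring of units with states $z_1,\dots,z_L$. Each copies its predecessor, except that the first copies $-z_L$. Extend the notation by $z_{i+L}=-z_i$, so that $z_{i+1}$ copies $z_i$ for every integer $i$. Let $t_0=0$, and let *tick* $t_{i+1}$ be the first time after $t_i$ at which $z_{i+1}>-0.01$.

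We show by induction that consecutive ticks are between $1/2$ and $1$ apart, and that at time $t_i$,
$$z_j\ge0.01\ \ (i-L<j<i),\qquad z_i>-0.01,\qquad z_{i+1}\le-0.9 .$$
This holds for $i=0$. On $[t_i,t_{i+1})$ we have $z_{i+1-L}=-z_{i+1}\ge0.01$. Hence $z_{i+2-L},\dots,z_i$ all have drive $+1$ there. In particular, $z_i\ge0.01$ from time $t_i+0.1$ on.

By (4), $z_{i+1}$ needs time at least $1/2$ to reach $-0.01$. It gets there by time $t_i+1$, because its drive is $+1$ after $t_i+0.1$. At time $t_{i+1}$, the state $z_{i+2-L}$ has had drive $+1$ for $L-1$ ticks, or else has equalled $1$ from the start. So $z_{i+2}\le-0.9$, which completes the induction.

We now measure time in ticks, so that a gate settles within $8$ ticks. The induction shows that $z_j$ is true on $[j+8,\,j+L-1]$ and false on $[j+L+8,\,j+2L-1]$, modulo $2L$.

For $i=1,\dots,4$, define a pulse $\pi_i=z_{(2i-1)D}\wedge\neg z_{2iD}$. In each period it is true on $[(2i-1)D+16,\,2iD-1]$. It is false outside the *window* $[(2i-1)D-1,\,2iD+16]$. The four windows are at least $D-17$ ticks apart.

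**The registers.** For each bit $i\le d$, use three gates for each of
$$Y_i=(\pi_2\wedge F_i(X))\vee(\neg\pi_1\wedge Y_i),\qquad X_i=(\pi_4\wedge Y_i)\vee(\neg\pi_3\wedge X_i).$$
In each formula, call the first AND the *load* gate and the second the *hold* gate. While both of its pulses are false, a register bit and its hold gate preserve each other's value.

In window 1, the hold gate of $Y_i$ becomes false, and then so does $Y_i$. Both remain false when the pulse ends. The value $F_i(X)$ is settled throughout window 2. If it is false, all three gates stay false. If it is true, the load gate, $Y_i$ and the hold gate become true within $24$ ticks of the pulse, and the last two then sustain each other. Windows 3 and 4 clear $X$ and load $Y$ into it in the same way. The gates of $F$ have more than $8\Delta$ ticks to settle before the next window 2.

Thus $X=F^i(0)$ at the end of period $i$. Moreover $X_1$ is false at all times before window 4 of period $\tau(F)$, which begins later than time $\tau(F)$. Let the unit out copy $X_1$. It is false until then. If $\tau(F)<\infty$, it is true from tick $9D$ of period $\tau(F)$ to the end of that period, which comes by time $2L\tau(F)\le2N\tau(F)$. ∎
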